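# Short and Direct: A Duality-Free Analysis of the Primal-Dual Method for Offline Convex CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline safe reinforcement learning (RL) seeks a near-optimal and near-feasible policy from logged data alone. For convex constrained MDPs under partial data coverage, Zhang, Peng, Wei and Liu (2024) bound the objective gap and constraint violation of their algorithm POCC by $\mathcal O(1/((1-\gamma)\sqrt n))+\mathcal O(1/\sqrt K)$, with $n$ samples, $K$ iterations and discount factor $\gamma$. We prove this theorem with the same statistical constants from three short lemmas. The only result we import is the bounded-differences inequality. The proof needs no saddle point, optimal multiplier or strong duality, and one inequality handles both the objective and the constraint. The printed statement admits several readings. We adopt those used in the original proof and show by example that two alternatives are false.

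## 1 Introduction

A constrained Markov decision process (CMDP) models an agent that optimizes one criterion while keeping another below a threshold [Altman, 1999]. In a convex CMDP, both criteria are convex functions of the occupancy measure. In the offline setting the agent has only a fixed dataset, which ideally needs to cover only an optimal policy.

Zhang et al. [2024] proposed the primal-dual algorithm POCC for this setting. The proof of their main result (their Theorem 1) uses ten lemmas and two auxiliary theorems. It treats the objective and the constraint separately, and it analyzes the iterates through a saddle point of the Lagrangian. Three changes shorten the argument (see Table 1).

- **No duality.** We run one potential function against an explicit multiplier, placed on the most violated constraint. A convex combination with the Slater point then bounds the violation.
- **One deviation for both utilities.** A dimension-free bound on $\|\mu_{\mathcal D}-\mu\|_2$ controls both utilities at all weights, with no union bound. This also repairs the original argument, which applies the scalar Hoeffding inequality to a vector.
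- **One transfer to the policy.** We bound the distance from the returned policy's occupancy measure to its empirical proxy. Both guarantees follow from this one distance.

Table 1: Comparison of the two proofs.

| Proof | Supporting statements | Imported results | Failure probability |
|---|---|---|---|
| Zhang et al. [2024] | 10 lemmas, 2 theorems | Hoeffding's inequality, saddle-point theorem, bound on optimal multipliers | $8\delta$ |
| This paper | 3 lemmas | Bounded differences | $5\delta$ |

The whole proof is Section 4 and Appendix A. Section 5 and Appendix B concern only how the statement should be read.

### 1.1 Related Work

**Offline Safe RL:** The algorithm and theorem are due to Zhang et al. [2024], and we know of no other proof. They build on Ozdaglar et al. [2023], who treat a linear objective with no safety constraint and solve the empirical program exactly. Our Lemma 1 and the second half of Lemma 2 come from that work. We reprove both, the former without policy transition matrices. Hong and Tewari [2024] and Ko et al. [2025] analyze different algorithms for linear utilities under different assumptions.

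**Optimization and Concentration:** Our tools are classical, and our contribution is their arrangement. The original proof follows the subgradient analysis of Nedić and Ozdaglar [2009]. A joint primal-dual potential appears in Nemirovski et al. [2009], and Metel and Takeda [2020] merge constraints into their maximum. Turning a penalized gap into a violation bound is standard and is usually done with an optimal multiplier [Beck, 2017, Chapter 3]. Moving toward a Slater point instead is an old exact-penalty argument [Zangwill, 1967]. The Euclidean deviation bound is a textbook use of bounded differences [Boucheron et al., 2013, Chapter 6].

## 2 Problem Setup

### 2.1 Convex CMDP problem

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, $T$ a transition kernel, $\mu_0$ an initial distribution, and $\gamma\in[0,1)$. A policy $\pi$ has occupancy measure $d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a)$. Define

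$$(Ed)(s)=\sum_a d(s,a),\qquad (Pd)(s')=\sum_{s,a}T(s'\mid s,a)\,d(s,a),$$

and put $M=E-\gamma P$ and $b=(1-\gamma)\mu_0$. Splitting off the term $t=0$ gives the flow equation $Md_\pi=b$. For convex functions $f,g$, let $\pi^*$ solve

$$\min_\pi\ J_r(\pi):=f(d_\pi)\quad\text{s.t.}\quad J_c(\pi):=g(d_\pi)\le\tau. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm and $u\cdot w$ is the entrywise product.

### 2.2 Offline Reinforcement Learning

The dataset consists of $n$ i.i.d. state-action pairs with law $\mu$ and empirical law $\mu_{\mathcal D}$. The behavior policy $\pi_\mu$, which is the conditional law of $a$ given $s$ under $\mu$, is known. We number the assumptions as in Zhang et al. [2024].

**Assumption 1** (Concentrability). *$d_{\pi^*}\le C_{\pi^*}\mu$ entrywise for a finite $C_{\pi^*}$.*

Problem (1) therefore has the same value as

$$\min_{w\ge0}\ f(\mu\cdot w)\quad\text{s.t.}\quad M(\mu\cdot w)=b,\quad g(\mu\cdot w)\le\tau. \tag{2}$$

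The learner has a closed convex class $\mathcal W$ of nonnegative weights and a finite class $\mathcal X\subset\mathbb R^{\mathcal S}$ of test vectors. Zhang et al. take a discrete weight class and convexify it. Accordingly, $|\mathcal W|$ denotes the size of a finite set $\mathcal W_0$ whose convex hull contains $\mathcal W$. Remark 1 treats covering numbers.

**Assumption 2** (Realizability). *$\mathcal W$ contains a solution $w^*$ of (2).*

**Assumption 3** (Completeness). *For each $w\in\mathcal W$, some $x_w\in\mathcal X$ satisfies $x_w^\top(M(\mu\cdot w)-b)=\|M(\mu\cdot w)-b\|_1$.*

**Assumption 4** (Boundedness). *$\|w\|_\infty\le B_w$ on $\mathcal W_0$, and hence on $\mathcal W$. Also $\|x\|_\infty\le1$ on $\mathcal X$.*

The original assumption reads $\|x\|_\infty\le B_w$, while its use in the original proof takes the bound to be $1$. Appendix B shows that any complete class can be normalized in this way without increasing its size.

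**Assumption 5** (Lipschitz condition). *The convex functions $f$ and $g$ are $L_f$- and $L_g$-Lipschitz for $\|\cdot\|$.*

## 3 Algorithm Design and Main Results

### 3.1 Algorithm Design

POCC addresses the relaxed empirical program

$$\min_{w\in\mathcal W}F(w)\quad\text{s.t.}\quad G(w)=(G_1(w),G_2(w))\le0, \tag{3}$$

where

$$F(w)=f(\mu_{\mathcal D}\cdot w),\qquad G_1(w)=\rho(w)-\zeta,\qquad G_2(w)=g(\mu_{\mathcal D}\cdot w)-\tau-\kappa.$$

Zhang et al. use two forms of the flow residual $\rho$ interchangeably:

$$\rho_{\mathcal X}(w)=\max_{x\in\mathcal X}x^\top(M(\mu_{\mathcal D}\cdot w)-b)\quad\le\quad\rho_1(w)=\|M(\mu_{\mathcal D}\cdot w)-b\|_1.$$

Their program (9) displays $\rho_1$, whereas their proof works with $\rho_{\mathcal X}$ in its equations (29) and (63). We treat both forms.

Let $\mathcal L(w,\nu)=F(w)+\nu^\top G(w)$, and let $\mathcal P$ denote Euclidean projection.

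> **Algorithm 1: POCC** [Zhang et al., 2024]
>
> 1. Start from any $w^1\in\mathcal W$ and $\nu^1=0\in\mathbb R^2$, with $\eta=1/\sqrt K$.
> 2. For $k=1,\dots,K$, take a subgradient $u^k\in\partial_w\mathcal L(w^k,\nu^k)$ and set
> $$w^{k+1}=\mathcal P_{\mathcal W}[w^k-\eta u^k],\qquad \nu^{k+1}=\mathcal P_{\mathcal M_{k+1}}[\nu^k+\eta G(w^k)].$$
> 3. Set $\bar w_K=\frac1K\sum_{k=1}^Kw^k$ and return $\bar\pi_K=\pi_{\bar w_K}$. Here $\pi_w(a\mid s)\propto w(s,a)\pi_\mu(a\mid s)$, and $\pi_w(\cdot\mid s)$ is uniform if the normalizer vanishes.

We have corrected the misprints in the original dual step (it should ascend from the current multiplier) and in the average (it lacks the factor $1/K$).

**Assumption 6** (Bounded subgradients). *$\|u^k\|\le L$ and $\|G(w^k)\|\le L$ for all $k$.*

**Assumption 7** (Slater's condition). *There are $\hat w\in\mathcal W$ and $\sigma>0$ with $G_1(\hat w),G_2(\hat w)\le-\sigma$.*

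By compactness, (3) then has a solution $w_{\mathcal D}$. Put

$$B=\|w^1-w_{\mathcal D}\|,\qquad\Lambda=\frac{F(\hat w)-F(w_{\mathcal D})}{\sigma}.$$

The original appendix takes the dual radius to be an upper bound on $\Lambda$ plus a margin. We allow any closed convex sets $\mathcal M_k\subseteq\mathbb R^2_+$ that contain $0$, $(R,0)$ and $(0,R)$, where $R=\Lambda+r$ and $r>0$. This includes both boxes and balls.

### 3.2 Theoretical Results

The original theorem contains an unspecified constant $\varepsilon\ge0$. We use the explicit value

$$\varepsilon=2C\Big(1+\frac{1+L_f+L_g}{r}\Big),\qquad\text{where}\quad C=\frac{B^2+R^2}{2}+L^2 .$$

**Theorem 1** (Sample complexity of $\bar\pi_K$). *Let Assumptions 1–5 hold, let $\delta\in(0,1/5)$, and set*

$$\zeta=2B_w\sqrt{\frac{2\log(|\mathcal W||\mathcal X|/\delta)}{n}},\qquad\kappa=L_gB_w\sqrt{\frac{2\log(2|\mathcal W|/\delta)}{n}},$$

$$\iota=\frac{B^2+4B+4L+L^2/\sqrt K+\varepsilon}{1-\gamma},\qquad v=\frac{4B+4L+2\varepsilon}{1-\gamma}.$$

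*With probability at least $1-5\delta$, every run of Algorithm 1 with $\rho=\rho_{\mathcal X}$ that meets Assumptions 6–7 satisfies*

$$J_r(\bar\pi_K)-J_r(\pi^*)\le\frac{6L_fB_w\sqrt{2\log(|\mathcal W||\mathcal X|/\delta)}}{(1-\gamma)\sqrt n}+\frac{\iota}{2\sqrt K}, \tag{4}$$

$$J_c(\bar\pi_K)-\tau\le\frac{6L_gB_w\sqrt{2\log(2|\mathcal W||\mathcal X|/\delta)}}{(1-\gamma)\sqrt n}+\frac{v}{\sqrt K}. \tag{5}$$

*For $\rho=\rho_1$, bound (5) holds on the same event. So does (4) if the two residuals agree at $w^*$, or if $\rho_1(w^*)\le\zeta$.*

The residuals agree everywhere when, for example, $\mathcal X=\{\pm1\}^{\mathcal S}$. Section 5 shows that the last proviso cannot be dropped.

**Remark 1** (Covering numbers). Suppose $\mathcal W_0$ is instead a $\xi$-cover of $\mathcal W$ in $\|\cdot\|_\infty$. Since $\|M^\top x\|_\infty\le2$ and $\|\mu_{\mathcal D}-\mu\|_1\le2$, inequality (8) below holds on $\mathcal W$ with $\zeta+4\xi$ in place of $\zeta$. Adding $w^*$ to the union bound keeps (8) unchanged at $w^*$ and costs at most $2\delta$. The proof then gives (4) and (5) with probability $1-7\delta$, with extra terms $4L_f\xi/(1-\gamma)$ and $4L_g\xi/(1-\gamma)$.

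**Remark 2** (Standard CMDPs). If $f,g$ are linear with coefficients in $[-1,1]$, one may take $L_f=L_g=1$, which are Lipschitz constants for $\|\cdot\|_1$. Indeed, the proof needs the Euclidean constants only to bound $|h(\mu_{\mathcal D}\cdot w)-h(\mu\cdot w)|$ for $h\in\{f,g\}$. For linear $h$, the argument for (8) bounds this by $B_w\sqrt{2\log(|\mathcal W|/\delta)/n}\le\min\{\zeta/2,\kappa\}$. The total failure probability is then at most $6\delta$.

**Remark 3** (Optimization constants). For the margin $r=\sqrt{\Lambda^2+B^2+2L^2}$, the violation constant in Lemma 3 is $C/r=\Lambda+r\le2\Lambda+B+\sqrt2L$. The corresponding tuned constant in equation (58) of Zhang et al. is at least $8\Lambda+2B+2L$. In both analyses, $B$, $L$ and $\Lambda$ belong to the empirical program and can depend on the data.

## 4 Theoretical Analysis

Write $\bar w=\bar w_K$, $\bar\pi=\bar\pi_K$ and $V=\max\{0,G_1(\bar w),G_2(\bar w)\}$. For either $h\in\{f,g\}$, the Lipschitz condition and $\|\cdot\|\le\|\cdot\|_1$ give

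$$h(d_{\bar\pi})\le L_h\underbrace{\|d_{\bar\pi}-\mu\cdot\bar w\|_1}_{\rm I}+L_h\underbrace{B_w\|\mu-\mu_{\mathcal D}\|}_{\rm II}+\underbrace{h(\mu_{\mathcal D}\cdot\bar w)}_{\rm III}. \tag{6}$$

The three terms account for policy extraction, sampling and optimization. Each has one lemma, proved in Appendix A.

**Lemma 1.** *For every $w\ge0$, we have $(1-\gamma)\|d_{\pi_w}-\mu\cdot w\|_1\le\|M(\mu\cdot w)-b\|_1$.*

**Lemma 2.** *With probability at least $1-5\delta$,*

$$B_w\|\mu_{\mathcal D}-\mu\|\le\alpha:=B_w\sqrt{2\log(1/\delta)/n}, \tag{7}$$

$$|x^\top M((\mu_{\mathcal D}-\mu)\cdot w)|\le\zeta\quad\text{for all }x\in\mathcal X,\ w\in\mathcal W. \tag{8}$$

**Lemma 3.** *Under Assumptions 6–7, $F(\bar w)\le F(w_{\mathcal D})+C/\sqrt K$ and $V\le C/(r\sqrt K)$.*

**Proof of Theorem 1.** Work on the event of Lemma 2, and note that $\alpha\le\zeta/2$ and $L_g\alpha\le\kappa$. For either choice of $\rho$, completeness and (8) give

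$$\|M(\mu\cdot\bar w)-b\|_1=x_{\bar w}^\top(M(\mu\cdot\bar w)-b)\le\rho(\bar w)+\zeta\le2\zeta+V.$$

Thus ${\rm I}\le(2\zeta+V)/(1-\gamma)$ by Lemma 1, and ${\rm II}\le\zeta/2$ by (7). Inequality (6) becomes

$$h(d_{\bar\pi})\le h(\mu_{\mathcal D}\cdot\bar w)+\frac{L_h(\frac52\zeta+V)}{1-\gamma}. \tag{9}$$

*Violation bound.* Take $h=g$ in (9). Since $g(\mu_{\mathcal D}\cdot\bar w)\le\tau+\kappa+V$, Lemma 3 gives

$$J_c(\bar\pi)-\tau\le\frac{\kappa+\frac52L_g\zeta}{1-\gamma}+\frac{(1+L_g)\,C}{r(1-\gamma)\sqrt K}.$$

Substituting the values of $\zeta$, $\kappa$ and $\varepsilon$ yields (5).

*Objective bound.* The weight $w^*$ is feasible for (3). Indeed, (7) gives $g(\mu_{\mathcal D}\cdot w^*)\le\tau+L_g\alpha\le\tau+\kappa$. Also, $M(\mu\cdot w^*)=b$ and (8) give $\rho_{\mathcal X}(w^*)\le\zeta$, and the proviso gives the same for $\rho_1$. Hence, using (7) again,

$$F(w_{\mathcal D})\le F(w^*)\le J_r(\pi^*)+L_f\zeta/2.$$

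Take $h=f$ in (9) and apply Lemma 3:

$$J_r(\bar\pi)-J_r(\pi^*)\le\frac{3L_f\zeta}{1-\gamma}+\frac{(1+L_f/r)\,C}{(1-\gamma)\sqrt K}.$$

Substituting the values of $\zeta$ and $\varepsilon$ yields (4). $\square$

## 5 Examples

One MDP shows that (4) fails under two other readings of the original statement.

Let $\gamma=1/2$, $m=n^2$ and $\mathcal S=\{0,\dots,m\}$, with initial state $0$ and actions *stay* and *go*. Taking *go* at state $0$ leads to a uniform state in $\{1,\dots,m\}$. Every other transition is a self-loop. Consider the two occupancy measures whose nonzero entries are

$$d^0(0,\text{stay})=1;\qquad d^1(0,\text{go})=\tfrac12,\quad d^1(i,\text{stay})=\tfrac1{2m}\ \ (i\ge1).$$

Let $\mu=(d^0+d^1)/2$. For $t\in[0,1]$, let $w_t$ equal $2(1-t)$ on the support of $d^0$, $2t$ on the support of $d^1$, and $0$ elsewhere. Take $\mathcal W=\{w_t\}$, so that $|\mathcal W|=B_w=2$. Each $\mu\cdot w_t=(1-t)d^0+td^1$ satisfies the flow equation, so $\mathcal X=\{0\}$ is complete.

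Set $f(d)=d(0,\text{stay})$, $\tau=0$, $L_f=L_g=1$ and $\delta=1/20$. In both cases below $g(d^1)=0$. Hence $w^*=w_1$, and $\pi_{w_t}$ has objective gap $1-t$.

Event (7) has probability at least $3/4>8\delta$. On this event, for large $n$, both $\mu_{\mathcal D}(0,\text{go})$ and $\sum_{i\ge1}\mu_{\mathcal D}(i,\text{stay})$ are at least $1/5$.

### 5.1 The $\ell_1$ residual without the proviso

Let $\rho=\rho_1$ and $g\equiv0$. Then $w_0$ is a Slater point, because $\rho_1(w_0)=|\mu_{\mathcal D}(0,\text{stay})-\frac12|\le\alpha/2<\zeta$. At least $m/2$ states are unsampled, and at each of them the residual of $w_t$ is $-t\mu_{\mathcal D}(0,\text{go})/m$. Therefore

$$G_1(w_t)\ge t/10-\zeta.$$

### 5.2 Nonlinear utilities with $\ell_1$ Lipschitz constants

Let $\rho=\rho_{\mathcal X}\equiv0$ and $g(d)=\sum_{i\ge1}\big(d(i,\text{stay})-\frac1{2m}\big)^+$. This function is convex and $1$-Lipschitz for $\|\cdot\|_1$. Again $w_0$ is a Slater point. Summing over the at most $n$ sampled states gives

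$$G_2(w_t)\ge 2t/5-1/(2n)-\kappa.$$

In both cases, use the dual sets $[0,\Lambda+1]^2$. The iterates stay in a fixed compact set, so Assumption 6 holds with $L$ independent of $K$. Lemma 3 still applies and gives $V\to0$ as $K\to\infty$. The output $\bar w_K=w_t$ therefore eventually has $t=\mathcal O(n^{-1/2})$. Its objective gap is $1-\mathcal O(n^{-1/2})$, while the right side of (4) tends to $6\zeta=\mathcal O(n^{-1/2})$. For large $n$, bound (4) thus fails for every $\varepsilon$ that is independent of $K$.

## 6 Conclusions

The guarantee for POCC follows from an $\ell_1$ contraction, the bounded-differences inequality and one telescoping sum. Although the algorithm is primal-dual, its analysis needs no duality theory, and Slater's condition serves only to produce one feasible convex combination.

## Appendix

## A Proofs of the Lemmas

### Proof of Lemma 1

Let $y=\mu\cdot w-d_{\pi_w}$. Both terms split the mass of each state according to $\pi_w$, so $y(s,a)=(Ey)(s)\,\pi_w(a\mid s)$. Since $E=M+\gamma P$ and $P$ is column-stochastic,

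$$\|y\|_1=\|Ey\|_1\le\|My\|_1+\gamma\|y\|_1.$$

Finally, $My=M(\mu\cdot w)-b$. $\square$

### Proof of Lemma 2

We use the bounded-differences inequality [McDiarmid, 1989]: *if $Z$ is a function of $n$ independent samples, and changing one sample changes $Z$ by at most $c$, then $\mathbb P(Z\ge\mathbb EZ+t)\le\exp(-2t^2/(nc^2))$ for all $t\ge0$.*

For (7), take $Z=\|\mu_{\mathcal D}-\mu\|$. Here $c=\sqrt2/n$ and $(\mathbb EZ)^2\le\mathbb EZ^2=(1-\|\mu\|^2)/n\le1/n$. With $q=\sqrt{2\log(1/\delta)}>1$,

$$\mathbb P(Z\ge q/\sqrt n)\le e^{-(q-1)^2}\le e^{1-q^2/2}=e\delta,$$

where the second inequality is equivalent to $(q-2)^2\ge0$.

For (8), fix $x\in\mathcal X$ and $w\in\mathcal W_0$, and take $Z=\pm x^\top M((\mu_{\mathcal D}-\mu)\cdot w)$. Then $\mathbb EZ=0$, and $\|M^\top x\|_\infty\le2$ gives $c=4B_w/n$. Hence

$$\mathbb P(Z\ge\zeta)\le e^{-n\zeta^2/(8B_w^2)}=\frac{\delta}{|\mathcal W||\mathcal X|}.$$

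A union bound gives (8) on $\mathcal W_0$ except with probability $2\delta$, and linearity in $w$ extends it to the convex hull. The total failure probability is at most $(e+2)\delta<5\delta$. $\square$

### Proof of Lemma 3

Choose $\nu\in\{0,(R,0),(0,R)\}$ with $\nu^\top G(\bar w)=RV$, and let $\Phi_k=\|w^k-w_{\mathcal D}\|^2+\|\nu^k-\nu\|^2$. Projection onto a closed convex set does not increase the distance to any of its points, so

$$\Phi_{k+1}\le\Phi_k-2\eta\big[(w^k-w_{\mathcal D})^\top u^k+(\nu-\nu^k)^\top G(w^k)\big]+2\eta^2L^2.$$

Since $\mathcal L$ is convex in $w$ and affine in $\nu$, the bracket is at least $\mathcal L(w^k,\nu)-\mathcal L(w_{\mathcal D},\nu^k)$. Moreover, $\mathcal L(w_{\mathcal D},\nu^k)\le F(w_{\mathcal D})$, because $w_{\mathcal D}$ is feasible and $\nu^k\ge0$. Summing over $k$ and applying Jensen's inequality gives

$$F(\bar w)-F(w_{\mathcal D})+RV=\mathcal L(\bar w,\nu)-F(w_{\mathcal D})\le\frac{\Phi_1}{2\eta K}+\eta L^2\le\frac C{\sqrt K}. \tag{10}$$

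Since $RV\ge0$, this proves the first claim.

For the second, let $w'=(\sigma\bar w+V\hat w)/(\sigma+V)\in\mathcal W$. By convexity, $G_j(w')\le(\sigma V-V\sigma)/(\sigma+V)=0$ for $j=1,2$. So $w'$ is feasible, and

$$(\sigma+V)F(w_{\mathcal D})\le(\sigma+V)F(w')\le\sigma F(\bar w)+VF(\hat w).$$

This rearranges to $F(\bar w)-F(w_{\mathcal D})\ge-\Lambda V$. Inserting it into (10) gives $rV\le C/\sqrt K$. $\square$

## B Normalizing the Test Class

*If a finite class $\mathcal X\subset\mathbb R^{\mathcal S}$ satisfies Assumption 3, then so does some $\mathcal X'\subseteq\{\pm1\}^{\mathcal S}$ with $|\mathcal X'|\le|\mathcal X|$.*

*Proof.* Write $\ell_x(w)=x^\top(M(\mu\cdot w)-b)$. For each $x\in\mathcal X$, put into $\mathcal X'$ one sign vector $x'$ with $\ell_{x'}=\ell_x$ on $\mathcal W$, if there is one.

Call $w\in\mathcal W$ generic if any two of the finitely many affine functions $\ell_x$, $x\in\mathcal X\cup\{\pm1\}^{\mathcal S}$, that agree at $w$ agree on all of $\mathcal W$. The other points lie in finitely many proper affine subspaces of the affine hull of $\mathcal W$. Since $\mathcal W$ is convex, generic points are dense in it.

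At a generic $w$, the function $\ell_{x_w}$ agrees with $\ell_{x'}$ for a sign vector $x'$ of $M(\mu\cdot w)-b$, so the two agree on $\mathcal W$. Thus $\max_{x'\in\mathcal X'}\ell_{x'}(w)=\|M(\mu\cdot w)-b\|_1$ at all generic points, and by continuity on all of $\mathcal W$. $\square$
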